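# Optimal Excess-Risk Exponents below a Critical Budget in Noisy Affine Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the Bayes risk of two-region noisy affine prediction can converge when the query pools are as favorable as possible. One region follows a uniform binary affine rule with $r$ parameters and fixed noise rate $0<\eta<1/2$. The other has fair labels, and public evidence does not identify which is which. For every exponent $E>0$ below an explicit critical value, depending on $\eta$ and the acquisition class, we find the smallest budget ratio at which any pool permits excess Brier risk $2^{-Er+o(r)}$. In terms of the sphere-packing budget $\Lambda$ of the binary symmetric channel, this ratio is $2\Lambda(E,1)$ for fixed acquisition, $\Lambda(E,E)+\Lambda(E,1)$ for two batches, and $\max_{0\le a\le E}\{\Lambda(E,a)+\Lambda(E-a,1)\}$ for full adaptation. The lower bounds allow queries anywhere in the domain. With unrestricted computation, they are attained on pools of size $r^2$ containing a subcube of linear size. As $E\to0$, the optimal two-batch policy pays more than four times as much for not knowing the region as the optimal adaptive policy.

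## 1 Introduction

Consider a learner who must find out which of two regions is predictable and then recover the rule in that region. A label that can be predicted from earlier labels gives regional evidence. A label that cannot be predicted gives information about the rule. We ask how many labels the two tasks require together when the prediction must be very reliable.

Anonymous (2026), hereafter the source paper, introduced this model. Let $c$ be the recovery cost per parameter and $\lambda r$ the budget. For $c<\lambda<c+1$, the source paper shows that adaptation does not improve the limiting risk on random pools of size $r^2$. A prescribed subcube of size $\Theta(\log^2r)$, however, lets two batches reach the risk of a learner who knows the region. In this limit verification is free, and further batches have no value.

The limit cannot be improved, but the speed of convergence can. On the source paper's structured pool and budget interval, the optimal excess risk is $2^{-\Theta(\log^2r)}$ (Proposition 1). Our main result, Theorem 1, gives the best exponential rate over all pool geometries for each acquisition class, up to a critical budget. At this scale verification has a positive price, and two batches are strictly worse than full adaptation.

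In this range, the source paper's two-batch architecture is optimal once its subcube is enlarged. No first batch does better by combining verification with recovery. The optimal adaptive policy behaves differently. It verifies in whichever region currently looks *less* likely to be affine, and then recovers the rule in the other.

For the converses, we change the noise rate of each label according to how predictable that label is. This charges every query to verification, recovery, or a mixture of the two. The two-batch bound also needs a comparison of predictability at different noise rates, which Lemma 3 supplies for every query set.

## 2 Related Work

The closest work is the source paper. Its finite testing and decoding bounds would give some positive exponent with a larger subcube, but it provides no matching converse. Our two-batch policy is its policy with a longer first batch. Alon et al. (2016) study linearity testing from random pools without label noise.

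With the region known, recovery is channel decoding. Random linear codes attain the sphere-packing exponent above the critical rate (Elias, 1955; Gallager, 1968), and feedback does not improve it there (Dobrushin, 1962). With the rule known, verification is discrimination between two channels, whose fixed-budget exponents are not improved by adaptation (Hayashi, 2009). The adaptive gain in Theorem 1 therefore comes from the shared budget. Sampling the less likely location is a known principle in sequential testing (Chernoff, 1959; Cohen & Zhao, 2015). Here its stopping time must also leave enough labels for decoding.

Merhav (2013) derives random-coding exponents for deciding whether one received block is a codeword or noise and then decoding it. Our learner chooses which of two sources to sample, and our converses cover all query designs. Kaspi et al. (2016) obtain adaptive reliability gains in search when the noise depends on the query. Our affine region has one noise rate throughout.

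The change of measure in Section 5.1 and the decoding estimate in Section 5.5 follow standard information-theoretic arguments. Lemma 3 is a noisy analogue of the reliability inequality of Moore & Shannon (1956). Its variance calculation resembles the electrical-network bound of Evans et al. (2000).

## 3 Model, Access, and Excess Risk

### 3.1 Regional Model and Acquisition Classes

Each of two regions is a copy of $\mathbb F_2^{r-1}$, so the population has size $N=2^r$. An unknown region $J\in\{1,2\}$ is affine, with parameter $\theta$ uniform on $\mathbb F_2^r$. Written as a sign, its label at $x$ is $f_\theta(x)=(-1)^{\theta^\top(1,x)}$, flipped independently with known probability $\eta\in(0,1/2)$. The other region has independent fair labels.

Public evidence $W$ is independent of the parameter and labels given $J$. We fix $\eta$ and the law of $(W,J)$, and assume
$$e_{\rm pub}=\mathbb E\min_j\mathbb P(J=j\mid W)>0.$$
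Put $\delta=1-2\eta$ and $g=\delta^2/8$.

A policy acquires $b=\lfloor\lambda r\rfloor$ distinct labels from public pools, which are independent of everything else given $W$. A fixed policy chooses all queries in advance. A two-batch policy chooses a second set after seeing the labels of a first. An adaptive policy chooses one query at a time. We write $\mathcal A\in\{\mathrm{fix},2,\mathrm{ad}\}$ for these classes and allow unrestricted computation.

Under *full access*, each pool is its entire region. Lower bounds for full access apply to every pool law. An *enlarged pool* has $r^2$ coordinates. It contains a subcube whose size is the least power of two that is at least $b$. Its remainder is sampled uniformly without replacement from the complement and listed in random order.

### 3.2 Excess Risk and Identification

Let $p^\circ_{j,x}$ be the probability of binary label one given $(J,\theta)$, and let $\mathcal H$ contain everything the policy observes. The excess risk of a policy $\pi$ is
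$$\Delta(\pi)=\frac1N\sum_{j,x}\mathbb E\operatorname{Var}(p^\circ_{j,x}\mid\mathcal H).$$
The population average of $p^\circ(1-p^\circ)$ is $1/4-g$. By the variance decomposition, the Bayes Brier risk $R(\pi)$ satisfies
$$0\le\tfrac14-g+\Delta(\pi)-R(\pi)\le \frac b{4N},\tag{1}$$
where the difference comes from the acquired targets. Write $\Delta^*_{\mathcal A}(b)$ for the optimal excess risk in class $\mathcal A$.

An *identification rule* is a policy together with an estimate of $(J,\theta)$. Let $\varepsilon_j$ be its error probability given $J=j$, and put $\varepsilon=\varepsilon_1+\varepsilon_2$.

For distinct values of $(J,\theta)$, the vectors $p^\circ$ have mean squared distance $2g$ or $4g$. If $q$ is the posterior on these values, then
$$g\,\mathbb E(1-\|q\|_2^2)\le\Delta\le2g\,\mathbb E(1-\|q\|_2^2).$$
Also $1-\|q\|_\infty\le1-\|q\|_2^2\le2(1-\|q\|_\infty)$. Conditioning on public information and policy randomization gives
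$$\Delta^*_{\mathcal A}(b)\ge g\,e_{\rm pub}\min\varepsilon,\qquad \Delta(\pi)\le4g\,\varepsilon.\tag{2}$$
The minimum is over deterministic full-access rules in class $\mathcal A$. The second inequality holds for every identification rule based on $\pi$. It therefore suffices to determine the exponent of $\varepsilon$.

### 3.3 The Sphere-Packing Budget

Let $\mathrm{kl}$ denote binary relative entropy in bits, and define
$$D(\tau)=\mathrm{kl}(\tau,\eta),\qquad C(\tau)=\mathrm{kl}(\tau,1/2),\qquad c=1/C(\eta).$$
On $[\eta,1/2]$, the ratio $D/C$ increases continuously from zero to infinity. Every nonzero pair $(e,k)$ of nonnegative numbers thus has a unique representation
$$(e,k)=\Lambda(e,k)\,\bigl(D(\tau),C(\tau)\bigr),\qquad \tau\in[\eta,1/2].\tag{3}$$
Set $\Lambda(0,0)=0$. The quantity $\Lambda(e,k)$ is the sphere-packing label count for learning $k$ bits with error $2^{-e}$, to first order. It is continuous and homogeneous, and $\Lambda(0,1)=c$.

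For $0\le s\le1$, put
$$\psi(s)=-\log_2\frac{(1+\delta)^s+(1-\delta)^s}2,\qquad \tau_s=\frac{\eta^s}{\eta^s+(1-\eta)^s}.$$
Direct substitution gives
$$sD(\tau)+(1-s)C(\tau)=\psi(s)+\mathrm{kl}(\tau,\tau_s),\qquad \psi'(s)=D(\tau_s)-C(\tau_s).\tag{4}$$
The Chernoff information is $\chi=\max\psi=D(\tau_*)=C(\tau_*)$, where $\tau_*$ is the rate at which $D=C$. In particular, $\Lambda(E,E)=E/\chi$.

**Lemma 1 (Budget inequalities).** *The function $\psi$ is strictly concave, $\psi'(1/2)<0$, and $D(1/2)>4\chi$. Moreover,*
$$\Lambda(e,k)=\inf_{0<s<1}\frac{se+(1-s)k}{\psi(s)},\tag{5}$$
*and the infimum is attained at $s$ if $e/k=D(\tau_s)/C(\tau_s)$. The function $\Lambda$ is superadditive, and it is strictly increasing in either argument when the other is positive. For $0\le\alpha\le1$, we have $\Lambda(\alpha,1)\ge\Lambda(1,\alpha)$.*

*Proof.* Equations 3 and 4 give Equation 5, with limits $s\to0,1$ on the axes. An infimum of nonnegative linear forms is nondecreasing and superadditive. Strict monotonicity follows because $\Lambda$ and either positive argument determine $\tau$ in Equation 3.

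With $\beta=\operatorname{artanh}\delta$, the function $\psi''(s)=-\beta^2\operatorname{sech}^2(s\beta)/\ln2$ is negative and strictly increasing. Hence $\psi(s)-\psi(1-s)$ is strictly concave on $[0,1/2]$ and vanishes at both ends. It is therefore positive inside, and $\psi'(1/2)<0$.

The ratio $\psi(s)/[s(1-s)]$ is minus the second divided difference of $\psi$ at $0,s,1$. It decreases strictly from $\psi'(0)=D(1/2)$, which gives $4\chi<D(1/2)$.

Finally, consider the term with index $s$ in Equation 5 for $\Lambda(\alpha,1)$. If $s\le1/2$, it is at least the term with index $s$ for $\Lambda(1,\alpha)$. If $s>1/2$, it is at least the term with index $1-s$. □

## 4 Acquisition Classes and Optimal Exponents

Table 1 defines three budget ratios $F_{\mathcal A}(E)$. Each is strictly increasing in $E$.

| Class | Budget ratio |
|---|---|
| Fixed | $F_{\rm fix}(E)=\Lambda(E,1)+\Lambda(E,1)$ |
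| Two-batch | $F_2(E)=\Lambda(E,E)+\Lambda(E,1)$ |
| Fully adaptive | $F_{\rm ad}(E)=\max_{0\le a\le E}\{\Lambda(E,a)+\Lambda(E-a,1)\}$ |

*Table 1: Optimal budget ratios for excess risk $2^{-Er+o(r)}$, for $0<E<E^\circ_{\mathcal A}$.*

**Theorem 1 (Optimal exponents over all pools).** *Fix $0<\eta<1/2$ and a public-evidence law with $e_{\rm pub}>0$. For each class $\mathcal A$, let $E^\circ_{\mathcal A}>0$ be the critical value defined below. If $0<E<E^\circ_{\mathcal A}$ and $b=\lfloor F_{\mathcal A}(E)r\rfloor$, then*
$$\Delta^*_{\mathcal A}(b)=2^{-Er+o(r)}$$
*both under full access and on enlarged pools. For fixed and fully adaptive acquisition, the lower bound on excess risk holds for every $E>0$.*

When also $E<1$, Equation 1 gives optimal Brier risk $1/4-g+2^{-Er+o(r)}$.

**Critical values.** Let $\tau(E)\in(\eta,1/2)$ solve $D(\tau)=E\,C(\tau)$, and put $\kappa(\tau)=(1-2\tau)^{-2}-1$. The fixed-design value $E^\circ_{\rm fix}=D(\tau_{1/2})/C(\tau_{1/2})$ corresponds to the classical critical rate.

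The two-batch value $E_2^\circ$ is the largest $E$ such that
$$E\le E^\circ_{\rm fix},\qquad F_2(E)\le2c,\qquad \frac{\Lambda(E,1)}c\,\frac{\operatorname{artanh}\delta}{\delta}\le\frac{\kappa(\tau_*)}{\kappa(\tau(E))}.\tag{6}$$
Each condition becomes harder to satisfy as $E$ grows, and each is strict at $E=0$. For the last condition, Lemma 1 gives $\tau_*>\tau_{1/2}$, so with $\beta=\operatorname{artanh}\delta$,
$$\frac{\kappa(\tau_*)}{\kappa(\eta)}>\frac{\sinh^2\beta}{\sinh^2(\beta/2)}=2+2\cosh\beta>1+\beta\ge\frac\beta{\tanh\beta}.$$
Thus $E_2^\circ>0$.

For full adaptation, let $\sigma_0<1/2$ be the smaller solution of $\psi(\sigma)=\psi(1/2)$. Given $0<\sigma\le\sigma_0$, define $\gamma$, $s\in(1/2,1)$, and $E(\sigma)$ by
$$\gamma=\frac{\psi(\sigma)}{1-\sigma}=\frac{\psi(s)}s,\qquad E(\sigma)=\frac{D(\tau_s)/C(\tau_s)}{1-C(\tau_\sigma)/D(\tau_\sigma)}.\tag{7}$$
A unique $s$ exists because $\psi(s)/s$ decreases from $2\psi(1/2)>\gamma$ to zero. The denominator is positive because $\psi'(\sigma)>0$. The function $E(\sigma)$ is positive, continuous, and tends to zero with $\sigma$. We take $E^\circ_{\rm ad}$ to be its maximum.

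A learner who knows the region needs budget ratio $\Lambda(E,1)$ for small $E$. Comparing with this value isolates the price of verification.

**Corollary 1 (Price of verification).** *For $0<E<1$,*
$$\Lambda(E,1)<F_{\rm ad}(E)<F_2(E)<F_{\rm fix}(E).$$
*As $E\to0$,*
$$\frac{F_2(E)-\Lambda(E,1)}{F_{\rm ad}(E)-\Lambda(E,1)}\longrightarrow\frac{D(1/2)}\chi>4.$$

On the source paper's budget interval, a positive exponent requires a prescribed block of linear size.

**Proposition 1 (Small prescribed blocks).** *Fix $c<\lambda<c+1$. Suppose each pool has $t\le r^2$ deterministic coordinates and $r^2-t$ coordinates sampled uniformly from their complement. Then*
$$\Delta^*_{\rm ad}(b)\ge(2\eta)^t\bigl(g\,e_{\rm pub}-o(1)\bigr).$$
*If the prescribed coordinates form a subcube of size $\Theta(\log^2r)$, both $\Delta_2^*(b)$ and $\Delta^*_{\rm ad}(b)$ are $2^{-\Theta(\log^2r)}$.*

## 5 Verification, Recovery, and Error Exponents

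### 5.1 Change of Measure under a Noise Schedule

Fix a deterministic identification rule. Write $(j_i,x_i)$ for its $i$th query, $y_i\in\{-1,1\}$ for the answer, and $j'=3-j$ for the region other than $j$.

A *noise schedule* is an auxiliary law $\nu$ in which both regions are affine, with independent uniform parameters $\theta_1,\theta_2$. Answer $i$ is flipped with probability $\eta_i\in[\eta,1/2]$, chosen as a function of the preceding answers. Put $\delta_i=1-2\eta_i$ and
$$M_i=\mathbb E_\nu[f_{\theta_{j_i}}(x_i)\mid y_{<i}],\qquad V_i=C\Bigl(\frac{1-\delta_iM_i}2\Bigr),\qquad I_i=C(\eta_i)-V_i.$$
Here $V_i$ is the expected evidence against fair labels and $I_i$ is the information about the parameter. Since $M_i$ depends only on earlier steps, it may be used to choose $\eta_i$.

The series
$$C(\tau)=\sum_{n\ge1}\frac{(1-2\tau)^{2n}}{2n(2n-1)\ln2}$$
and the inequality $1-M^{2n}\le n(1-M^2)$ give
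$$\frac{\delta_i^2M_i^2}{2\ln2}\le V_i\le C(\eta_i)M_i^2,\qquad 0\le I_i\le(1-M_i^2)\frac{\delta_i\operatorname{artanh}\delta_i}{2\ln2}.\tag{8}$$
Define the totals
$$X_j=\sum_{i:j_i=j}D(\eta_i)+\sum_{i:j_i=j'}V_i,\qquad K_j=\sum_{i:j_i=j}I_i.$$
Thus $X_j$ measures how unlikely the history is when $J=j$, and $K_j$ measures progress toward recovering $\theta_j$.

**Lemma 2 (Unfinished verification or recovery).** *Fix $\lambda,\epsilon,\zeta>0$ and let $H\ge0$. Suppose that, with $\nu$-probability at least $\zeta$, one of the following holds:*

1. *$X_1\le H$ and $X_2\le H$;*
2. *for some $j$, $X_j\le H$ and $K_j\le(1-\epsilon)r$.*

*Then $\varepsilon\ge2^{-H-o(r)}$, uniformly over rules and schedules.*

*Proof.* With all sums over $\{i:j_i=j\}$, let
$$S_j=\sum\log_2\bigl(1+\delta_iy_if_{\theta_j}(x_i)\bigr),\qquad U_j=\sum\log_2(1+\delta_iy_iM_i).$$
Let $S_j^\circ$ be $S_j$ with every $\delta_i$ replaced by $\delta$.

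We have $\nu(\theta_1,\theta_2,y)=2^{-2r-b+S_1+S_2}$. The parameters are therefore independent given any history, and induction gives $2^{U_j}=2^{-r}\sum_{\theta_j}2^{S_j}$. If $\mathbb P_j$ is the true law given $J=j$, it follows that
$$\log_2\frac{\nu(\theta_j,y)}{\mathbb P_j(\theta_j,y)}=S_j-S_j^\circ+U_{j'},\qquad \log_2\nu(\theta_j\mid y)=S_j-U_j-r.$$

The differences $S_j-\sum C(\eta_i)$ and $S_j-S_j^\circ-\sum D(\eta_i)$ are martingales when both parameters are included in the filtration. The difference $U_j-\sum V_i$ is a martingale in the filtration of answers. Their increments are bounded in terms of $\eta$. By Chebyshev's inequality, with probability $1-o(1)$ and for both $j$,
$$\frac{\nu(\theta_j,y)}{\mathbb P_j(\theta_j,y)}\le2^{X_j+2r^{2/3}},\qquad \nu(\theta_j\mid y)\le2^{K_j-r+2r^{2/3}}.$$

In case 1, the output differs from at least one of $(1,\theta_1)$ and $(2,\theta_2)$. For case 2, the probability that the output equals $(j,\theta_j)$ while $\nu(\theta_j\mid y)\le2^{-\epsilon r/2}$ is at most $2^{-\epsilon r/2}$.

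Hence, with probability at least $\zeta-o(1)$, there is a $j$ for which the output differs from $(j,\theta_j)$ and the likelihood ratio is at most $2^{H+2r^{2/3}}$. Changing measure gives $\zeta-o(1)\le2^{H+2r^{2/3}}(\varepsilon_1+\varepsilon_2)$. □

### 5.2 Lower Bounds for Fixed and Adaptive Acquisition

Against an adaptive rule, we divide the allowance $Er$ for $X_1$ into two parts. One part delays verification and the other delays recovery. The schedule draws on each in proportion to the progress made on that task.

**Proposition 2 (Fixed and adaptive converses).** *Let $\mathcal A\in\{\mathrm{fix},\mathrm{ad}\}$, $E>0$, and $\lambda<F_{\mathcal A}(E)$. Every deterministic full-access rule in class $\mathcal A$ has $\varepsilon\ge2^{-Er-o(r)}$.*

*Proof.* A fixed rule gives some region $j$ at most $b/2$ labels. Use rate $\tau(E)$ there and rate $1/2$ elsewhere. Equation 3 gives $X_j\le Er$ and $K_j\le\lambda r/F_{\rm fix}(E)$, so Lemma 2 applies.

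For an adaptive rule, let $a$ attain the maximum in Table 1 and put
$$\alpha=a/E,\qquad\mu=E-a,\qquad v=\Lambda(1,\alpha),\qquad u=\Lambda(\mu,1).$$
Then $F_{\rm ad}(E)=vE+u$. Before query $i$, let $A_i$ indicate that the running total $X_2$ is at most $Er$. Let $B_i$ indicate that the running total $K_1$ is at most $r$. Choose $\eta_i$ to satisfy
$$\begin{cases}D(\eta_i)=\alpha A_iV_i+\mu B_iI_i,&j_i=1,\\ C(\eta_i)=\alpha A_iD(\eta_i),&j_i=2.\end{cases}$$
In each case a solution exists by continuity: $D$ vanishes at $\eta$, whereas $C$, $V_i$, and $I_i$ vanish at $1/2$.

The increments $(dX_1,dX_2,dK_1)$ are $(D(\eta_i),V_i,I_i)$ in region one and $(V_i,D(\eta_i),0)$ in region two. We claim that every query satisfies
$$dX_1\le\alpha A_i\,dX_2+\mu B_i\,dK_1,\qquad vA_i\,dX_2+uB_i\,dK_1\le1.\tag{9}$$
The first inequality follows from the choice of $\eta_i$ and $V_i\le C(\eta_i)$. For the second, Lemma 1 gives, in region one,
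$$\begin{aligned}1=\Lambda\bigl(D(\eta_i),C(\eta_i)\bigr)&=\Lambda(\alpha A_iV_i+\mu B_iI_i,\;V_i+I_i)\\&\ge A_iV_i\,\Lambda(\alpha,1)+B_iI_i\,\Lambda(\mu,1)\\&\ge vA_iV_i+uB_iI_i.\end{aligned}$$
In region two with $A_i=1$, we have $1=\Lambda(D(\eta_i),\alpha D(\eta_i))=vD(\eta_i)$. With $A_i=0$, the left side of the second inequality is zero.

All increments are nonnegative and bounded, so summing Equation 9 gives
$$X_1\le\alpha Er+\mu r+O(1)=Er+O(1),\qquad v\min(X_2,Er)+u\min(K_1,r)\le\lambda r.$$
Choose $\epsilon\in(0,1)$ with $\lambda\le vE+u(1-\epsilon)$. On every history, either $X_2\le Er$ or $K_1\le(1-\epsilon)r$. Lemma 2 applies with $H=Er+O(1)$. □

### 5.3 Predictability at Two Noise Rates

A two-batch learner might hope for a first batch that verifies when the noise is heavy and learns when it is lighter. The next lemma limits this possibility.

**Lemma 3 (Growth of prediction error).** *Fix a query set $Q$ and a target $x$. Let $z(\tau)$ be the minimum mean squared error for predicting $f_\theta(x)$ from labels on $Q$ with independent flips of rate $\tau$. For $0<\tau\le\tau'<1/2$ and $\Gamma=\kappa(\tau')/\kappa(\tau)$,*
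$$z(\tau')\ge\phi_\Gamma(z(\tau)),\qquad\text{where }\ \phi_\Gamma(z)=\frac{\Gamma z}{1-z+\Gamma z}.$$

*Proof.* Let $\mathcal R$ be the family of subsets $A\subseteq Q$ whose augmented rows sum to $(1,x)$. Multiplying the observed signs by any affine function $f_\vartheta$ multiplies the posterior mean of the target by $f_\vartheta(x)$. The posterior mean is therefore a linear combination of the monomials $y_A=\prod_{i\in A}y_i$ with $A\in\mathcal R$. If $\mathcal R$ is empty, then $z\equiv1$ and the claim holds.

Otherwise, let $\xi$ be the vector of noise signs. Every linear combination $\varphi$ of these monomials satisfies $f_\theta(x)\varphi(y)=\varphi(\xi)$, so
$$z(\tau)=\min_\varphi\mathbb E(1-\varphi(\xi))^2.$$
Combinations with mean zero have error at least one. If $\varphi(\xi)$ has mean one and variance $\omega$, its best scalar multiple has error $\omega/(1+\omega)$. Thus $z/(1-z)$ is the least variance among combinations with mean one.

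Such a combination is $\sum_Aa_A\xi_A/(1-2\tau)^{|A|}$ with $\sum_Aa_A=1$. Write $\xi_i/(1-2\tau)=1+\sqrt{\kappa(\tau)}\,G_i$, where the $G_i$ are independent with mean zero and variance one. Orthogonality of their products gives
$$\frac{z(\tau)}{1-z(\tau)}=\min_{\sum a_A=1}\ \sum_{\varnothing\ne B\subseteq Q}\kappa(\tau)^{|B|}\Bigl(\sum_{A\in\mathcal R:\,A\supseteq B}a_A\Bigr)^2.$$
Replacing $\tau$ by $\tau'$ multiplies every term by at least $\Gamma$. Rearranging proves the claim. □

### 5.4 Lower Bound for Two Batches

We associate one number $w$ with the first batch. It counts the labels wasted for recovery when the less favorable region is affine. Verification requires $w$ to be large, and recovery requires $b-w$ to be large.

**Proposition 3 (Two-batch converse).** *If $0<E\le E_2^\circ$ and $\lambda<F_2(E)$, every deterministic two-batch rule with full access has $\varepsilon\ge2^{-Er-o(r)}$.*

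*Proof.* Order the first batch, and let $Q_j$ index its $t_j$ queries in region $j$. For $i\in Q_j$, let $z_i(\tau)$ be the error in Lemma 3 for predicting $f_\theta(x_i)$ from the earlier queries in $Q_j$. Define
$$\ell_j=\sum_{i\in Q_j}\bigl(1-z_i(\tau_*)\bigr),\qquad w=\max(t_1+\ell_2,\ t_2+\ell_1),\qquad u=\Lambda(E,1).$$
Choose $\epsilon>0$ with $\lambda\le(1-2\epsilon)F_2(E)$. Since $F_2(E)=E/\chi+u$, at least one of the following cases occurs.

*Case 1: $w\le(1-2\epsilon)Er/\chi$.* Use rate $\tau_*$ throughout the first batch. At its end,
$$X_j=\chi t_j+\sum_{i\in Q_{j'}}V_i.$$
Equation 8 and $\mathbb E_\nu M_i^2=1-z_i(\tau_*)$ bound the expectation of this total by $\chi(t_j+\ell_{j'})\le(1-2\epsilon)Er$. The two totals depend on different regions and are independent. By Markov's inequality, both are at most $Er$ with probability at least $\epsilon^2$.

The second batch is now determined, so some region $j$ is known to receive at most $b/2$ labels in total. Continue with rate $\eta$ in that region and rate $1/2$ in the other. This leaves $X_j$ unchanged. Since $F_2(E)\le2c$, we also have $K_j\le C(\eta)b/2\le(1-\epsilon)r$. Lemma 2 applies.

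*Case 2: $b-w\le(1-2\epsilon)ur$.* Choose $j$ with $t_{j'}+\ell_j=w$. Use rate $1/2$ in region $j'$. In region $j$, choose $\eta_i\in[\eta,\tau(E)]$ so that
$$D(\eta_i)=E\,I_i.$$
A solution exists because the left side vanishes at $\eta$, while at $\tau(E)$ it equals $E\,C(\tau(E))\ge E\,I_i$. Under this schedule, $X_j=E\,K_j$. For each query in region $j$, superadditivity gives
$$1=\Lambda(E\,I_i,\ I_i+V_i)\ge uI_i+cV_i.\tag{10}$$

Put $\Gamma=\kappa(\tau_*)/\kappa(\tau(E))$, which is at least one by Equation 6. The function $(\operatorname{artanh}\delta)/\delta$ is increasing. Equations 8, 6, and 10 therefore give, in turn,
$$uI_iM_i^2\le u\,\frac{\operatorname{artanh}\delta}\delta\,V_i(1-M_i^2)\le\Gamma cV_i(1-M_i^2)\le\Gamma(1-uI_i)(1-M_i^2).$$
Rearranging yields $uI_i\le\phi_\Gamma(1-M_i^2)$.

Each rate $\eta_i\le\tau(E)$ is known from the preceding answers. An observer can add flips that raise it to exactly $\tau(E)$, producing independent noise of that rate. Hence $\mathbb E_\nu(1-M_i^2)\le z_i(\tau(E))$ for $i\in Q_j$. Since $\phi_\Gamma$ is increasing and concave, Jensen's inequality and Lemma 3 give
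$$u\,\mathbb E_\nu I_i\le\phi_\Gamma\bigl(z_i(\tau(E))\bigr)\le z_i(\tau_*),\qquad i\in Q_j.$$

For the second batch, Equation 10 gives $uI_i\le1$. Summing,
$$u\,\mathbb E_\nu K_j\le(t_j-\ell_j)+(b-t_1-t_2)=b-w\le(1-2\epsilon)ur.$$
With probability at least $\epsilon$, we have $K_j\le(1-\epsilon)r$ and hence $X_j\le Er$. Lemma 2 again applies. □

### 5.5 Subcube Verification and Recovery

Let $\mathbb E_0$ denote expectation when all labels are fair. The following estimates apply to pools of size $r^2$ consisting of a subcube of size $T=O(r)$ and a uniform remainder in random order.

**Lemma 4 (Testing and decoding).**

(a) *Let $L$ be the affine-to-fair likelihood ratio of the labels acquired from one subcube. Let $L'$ be its value after a further batch of $h$ subcube labels. For $0<s<1$,*
$$\mathbb E_0[(L')^s\mid\text{past}]\le2T\,2^{-h\psi(s)}L^s.$$

(b) *Let $1/2\le s<1$ and $\rho=(1-s)/s$. Minimum-distance decoding from the first $n\le b$ remainder labels in the affine region has error at most*
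$$O(r)\,2^{\rho r-n\psi(s)/s}.$$
*The bound holds conditional on $\theta$ and all subcube labels. It also holds for identifying $(J,\theta)$ from $n$ remainder labels in each region.*

*Proof.* The subcube has $2T$ affine restrictions, so $L$ is a sum of $2T$ nonnegative terms. The new labels multiply each term by $h$ factors of the form $1\pm\delta y_i$. Each factor has $s$th moment $2^{-\psi(s)}$. Part (a) follows from subadditivity of $t\mapsto t^s$ and the fact that each original term is at most $L$.

For (b), first take independent uniform coordinates with independent noise. Exactly $k$ flips occur with probability at most $2^{-nD(k/n)}$. Given the flips, a competitor with a different slope has a uniform disagreement pattern. So does every competitor in the fair region.

If $k<n/2$, the complementary rule loses, and a union bound limits the conditional error to
$$\min\{1,2^{r+1-nC(k/n)}\}\le2^{\rho(r+1-nC(k/n))}.$$
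Equation 4 gives $D+\rho C\ge\psi(s)/s$. If $k\ge n/2$, use $D(k/n)\ge D(1/2)\ge\psi(s)/s$. Summing over $k$ proves the bound for independent coordinates. Finally, condition on the coordinates being distinct and outside the subcubes, an event of probability $1-o(1)$. □

**Proposition 4 (Fixed and two-batch attainment).** *Let $\mathcal A\in\{\mathrm{fix},2\}$, $0<E\le E^\circ_{\rm fix}$, and $\lambda=F_{\mathcal A}(E)$. On enlarged pools, some rule in class $\mathcal A$ has $\varepsilon\le2^{-Er+o(r)}$.*

*Proof.* Choose $s\ge1/2$ with $\tau_s=\tau(E)$. Equation 5 gives $\Lambda(E,1)\psi(s)/s=E+\rho$. By Lemma 4(b), decoding from $\Lambda(E,1)r-O(1)$ labels has error $O(r)2^{-Er}$. The fixed rule acquires this many labels in each region.

The two-batch rule first acquires $t=\lfloor Er/\chi\rfloor$ subcube labels in region one. It selects that region if their likelihood ratio $L$ is at least one, and selects region two otherwise. By Lemma 4(a) at the maximizer of $\psi$, the two selection errors sum to
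$$\mathbb E_0\min(L,1)\le2T\,2^{-t\chi}.$$
The remaining labels suffice for decoding in the selected region. □

### 5.6 Sequential Verification in the Less Likely Region

**Proposition 5 (Adaptive attainment).** *Let $0<E\le E^\circ_{\rm ad}$ and $\lambda=F_{\rm ad}(E)$. On enlarged pools, some adaptive rule has $\varepsilon\le2^{-Er+o(r)}$.*

*Proof.* Choose $\sigma\le\sigma_0$ with $E(\sigma)=E$. Take $s$ and $\gamma$ from Equation 7, and put $\rho=(1-s)/s$. For every $a\in[0,E]$, Equation 5 gives
$$\gamma\Lambda(E,a)\le\frac{\sigma E}{1-\sigma}+a,\qquad\gamma\Lambda(E-a,1)\le E-a+\rho.$$
Both are equalities at $a=E\,C(\tau_\sigma)/D(\tau_\sigma)$, because then $E-a=D(\tau_s)/C(\tau_s)$. This value of $a$ is therefore a maximizer, and
$$\gamma\lambda=\frac E{1-\sigma}+\rho.\tag{11}$$

*The policy.* Let $L_1,L_2$ be the current subcube likelihood ratios, with maximum $L_+$ and minimum $L_-$. Put $G=\log_2(L_+/L_-)$, and let $t$ count the labels used. In each round, acquire $h=\lceil\sqrt r\rceil$ new subcube labels in a region attaining $L_-$. Stop after the first round at which
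$$G+\gamma t\ge\frac{Er}{1-\sigma}.\tag{12}$$
Then select a region attaining $L_+$ and decode from $b-t$ of its remainder labels.

Since $G\ge0$ and $\rho>0$, Equation 11 shows that verification ends within budget for large $r$. The overshoot in Equation 12 is $O(h)$, because each label changes a log-likelihood by a bounded amount.

*A stopped moment bound.* Define
$$\Phi=\max\Bigl\{L_1^{1-\sigma}L_2^\sigma,\ \ L_1^\sigma L_2^{1-\sigma},\ \ 2^{h\psi(\sigma)}\sqrt{L_1L_2}\Bigr\}.$$
The third term controls rounds in which the leading region changes. By symmetry, suppose that $L_1\ge L_2$ and region two is queried.

By Lemma 4(a) and $\psi(1/2)\ge\psi(\sigma)$, the updated first and third terms each have conditional $\mathbb E_0$-expectation at most $2T\,2^{-h\psi(\sigma)}\Phi$. By Jensen's inequality, the updated second term has conditional expectation at most
$$L_1^\sigma L_2^{1-\sigma}\le\sqrt{L_1L_2}\le2^{-h\psi(\sigma)}\Phi.$$
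Consequently, $\Phi\,2^{t\psi(\sigma)}(6T)^{-t/h}$ is a supermartingale over the rounds. There are at most $b/h=O(\sqrt r)$ rounds. At stopping, the variable $\Xi=L_+^{1-\sigma}L_-^\sigma2^{t\psi(\sigma)}$ therefore satisfies
$$\mathbb E_0\Xi\le2^{h\psi(\sigma)}(6T)^{b/h}=2^{o(r)}.\tag{13}$$

*The two errors.* Given $J=j$, the stopped history has density $L_j$ relative to fair labels. The selection errors thus sum to $\mathbb E_0L_-$. Using $\psi(\sigma)=(1-\sigma)\gamma$ and Equation 12,
$$L_-=\Xi\,2^{-(1-\sigma)(G+\gamma t)}\le\Xi\,2^{-Er}.$$
By Lemma 4(b), the probabilities of correct selection followed by incorrect decoding sum to at most $O(r)\,\mathbb E_0[L_+2^{\rho r-(b-t)\gamma}]$. The overshoot bound and Equation 11 give
$$L_+2^{\rho r-(b-t)\gamma}=\Xi\,2^{\sigma(G+\gamma t)+\rho r-b\gamma}\le\Xi\,2^{-Er+O(h)}.$$
Equation 13 bounds both contributions by $2^{-Er+o(r)}$. □

### 5.7 Proofs of the Optimal-Risk Results

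*Proof of Theorem 1.* Propositions 4 and 5, with Equation 2, give the upper bound on enlarged pools and hence under full access. For the lower bound, take $E'>E$, with $E'\le E_2^\circ$ in the two-batch case. Then $F_{\mathcal A}(E)<F_{\mathcal A}(E')$. Propositions 2 and 3 and Equation 2 give excess risk at least $2^{-E'r-o(r)}$ on every pool. Let $E'\downarrow E$. □

*Proof of Corollary 1.* Taking $a=0$ gives $F_{\rm ad}(E)\ge\Lambda(E,1)+E/D(1/2)$. The other strict inequalities follow from strict monotonicity of $\Lambda$.

As $E\to0$, the parameter $\sigma$ in Proposition 5 tends to zero. The maximizing $a$ then satisfies $a/E=C(\tau_\sigma)/D(\tau_\sigma)\to0$, so
$$F_{\rm ad}(E)-\Lambda(E,1)\le E\,\Lambda(1,a/E)=(1+o(1))\frac E{D(1/2)}.$$
Since $F_2(E)-\Lambda(E,1)=E/\chi$, Lemma 1 completes the proof. □

*Proof of Proposition 1.* We use Theorem 1 of the source paper. For $c<\lambda<c+1$ and uniform pools of size $r^2$, it states that the optimal adaptive Brier risk tends to $1/4-g(1-e_{\rm pub})$. By Equation 1, the excess risk tends to $g\,e_{\rm pub}$.

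A flip of rate $\eta$ can be generated by replacing the label with a fair bit with probability $2\eta$. With probability $(2\eta)^t$, all prescribed labels in the affine region are replaced. This event is independent of $W$, $J$, $\theta$, the pools, and all other labels.

Conditional on this event, any policy and its estimate of $p^\circ$ can be simulated on uniform pools. Use $r^2-t$ random points of each pool as the remainder, and answer prescribed queries by coin tosses. Those points avoid the prescribed block with probability $1-o(1)$. The conditional squared estimation error is therefore at least $g\,e_{\rm pub}-o(1)$, which proves the lower bound.

For a subcube of size $t=\Theta(\log^2r)$, query the whole subcube in region one, select by its likelihood ratio, and decode. Since $\lambda>c$, Lemma 4(b) has a positive exponent for $s$ sufficiently close to one. With part (a), this gives $\varepsilon\le2t\,2^{-t\chi}+2^{-\Omega(r)}$. □

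## 6 Numerical Values of the Exponents

The source paper's finite certificates use $\eta=.05$ and $\lambda=c+1/2$. At this noise rate, $c\approx1.401$, $\chi\approx.244$, and the ratio in Corollary 1 is about $4.9$. The values in this section are rounded evaluations of the formulas above and are not used in the proofs.

The conditions in Equation 6 hold at $\tau(E)=1/8$, where $E\approx.135$ and $F_2(E)\approx2.74$. In Equation 7, the choice $\sigma=1/3$ is admissible and gives $E\approx.35$ and $F_{\rm ad}(E)\approx3.3$. At $\eta=.05$, the exact two-batch and adaptive ranges thus contain the source paper's whole interval $c<\lambda<c+1$.

| Pool law | Fixed | Two-batch | Fully adaptive |
|---|---|---|---|
| Uniform random | 0 | 0 | 0 |
| Subcube of size $\Theta(\log^2r)$ | 0 | 0 | 0 |
| Enlarged pool or full access | 0 | .033 | .049 |

*Table 2: Optimal excess-risk exponents at $\eta=.05$ and $\lambda=c+1/2$. With the region known, the exponent is about $.060$.*

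## 7 Discussion and Conclusion

Below the critical budgets, Theorem 1 gives the fastest exponential convergence that any pool geometry can provide. Table 1 also explains the gain from adaptation. Two batches must provide separately for the worst verification outcome and the worst recovery outcome. An adaptive learner needs to provide only for their worst combination, because an unusually long verification is itself a rare event.

The exact exponents above the critical values are not determined here. The restriction $E\le E^\circ_{\rm fix}$ is the usual critical-rate restriction of channel coding. The other restrictions in Equation 6, and the condition $\sigma\le\sigma_0$, are sufficient for our proofs, and we do not claim that they are necessary. At small noise rates, the resulting ranges need not contain the source paper's whole interval. Finally, the attaining policies use minimum-distance decoding, so the results concern labels and not computation.
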